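# Learning the Entire Bid Curve of a Price-Maker Wind Power Producer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large wind power producer moves both the day-ahead price and the imbalance price, and it sees the imbalance price only at its realized dispatch. We study how fast it can learn its complete price-volume bid curve, with no limit on the number of steps, from $d$ forecast variables. If the expected imbalance price is affine in the dispatch, we determine the minimax regret up to logarithmic factors. It is $T^{3/5}$ for $d=0$ and $T^{(d+1)/(d+2)}$ for $d\ge1$, so with forecasts a whole curve costs no more to learn than a choice between two bids. For general price impact, a single bid volume can be learned with regret exponent $(d+2)/(d+3)$. We prove that the exponent for curves is strictly larger, and at most $(d+3)/(d+4)$.

## I. Introduction

A wind power producer (WPP) sells energy one day ahead and settles its deviation at the imbalance price. Its day-ahead bid is a price-volume curve. The shape of the curve matters because it lets the volume sold respond to the state of the auction, which carries information about the later imbalance price. When the distribution of the market is known, offers can be computed by bilevel programming [2], [3] or from optimality conditions [4].

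Singhal, Fochesato, Aolaritei and Dörfler [1] remove the need for this distribution by treating the price-maker's problem as a Lipschitz contextual bandit [5]. With $d$ contexts and $b$ bid parameters, their worst-case regret is of order $T^{1-1/(d+b+2)}$. A curve with $k$ steps has $b=2k$, so the guarantee degenerates as $k$ grows. Their Lipschitz condition can also fail, since one price tick may change the dispatch completely. Their implementation fixes the bid price and learns one volume.

Bid curves have been learned in multi-unit auctions [6]–[8], with regret $\tilde O(K^{4/3}T^{2/3})$ for $K$ units in [7]. In those models the bidder knows the cost of each unit, so publishing the competing bids gives full information. A WPP's cost is set in the real-time market. It is unknown, correlated with the competing bids, and affected by the WPP's own dispatch.

The closest work in learning theory is that of Cesa-Bianchi et al. [9]. For bandit learning of a Lipschitz function of one variable, they obtain exponent $3/4$ against a known lower bound of $2/3$. They improve the rate by chaining under richer feedback. Their learner sees the variable before acting, whereas a bidder commits to the whole curve first.

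**Contributions.** We show that the cost of learning a curve depends on the form of the real-time price impact.

- For affine impact, the model used in the simulator of [1], we find the minimax regret up to logarithmic factors (Theorem 1). With three contexts, as in [1], the exponent for the entire curve is $4/5$. The worst-case exponent of [1] for a single volume is $5/6$. The main idea is to estimate finer details of the curve from wider ranges of contexts.
- For general impact, we prove that curves are polynomially harder to learn than volumes (Theorem 2). The proof hides a profitable curve among decoys at every scale. It rests on an inequality showing that rare decoys remove information faster than they remove profit.
- For general impact, we also show that a curve costs at most as much as two scalar parameters. This part is a short application of known methods.

Our results concern statistical complexity. We do not claim that the algorithms are computationally efficient.

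**Outline.** Section II describes the markets and Section III the learning problem. Sections IV and V treat affine and general impact. Section VI concludes, and the appendices prove the theorems.

## II. Bid curves in short-term power markets

### A. Day-ahead and real-time clearing

Volumes and prices are normalized to $[0,1]$. Day-ahead quantities lie on the grid $\Gamma=\{0,1/G,\dots,1\}$. A *bid curve* is a path in $\Gamma^2$ that starts at $(0,0)$, raises either the volume or the price by $1/G$ at each step, and ends at price $1$. Let $\mathcal F$ be the set of bid curves.

The other participants are summarized by an arbitrary nonincreasing *residual demand* $D:\Gamma\to\Gamma$, where $D(q)$ is the highest price at which they take volume $q$. As in [4], the auction clears where the curves cross. The dispatch and price $(q_f(D),\lambda_f(D))$ are the last point $(q,\lambda)$ of $f$ with $\lambda\le D(q)$.

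A *single-volume bid* goes from $(0,0)$ to $(q,0)$ to $(q,1)$, and it is always dispatched at $q$. Against flat demands $D\equiv\lambda<1$, a bid curve amounts to an arbitrary nondecreasing map from $\lambda$ to the dispatch.

Let $g\in[0,1]$ be the realized generation. Let $Y(q)\in[0,1]$ be the imbalance price that results from dispatch $q$, where $Y$ is a random nondecreasing function. The revenue is
$$\lambda q+Y(q)(g-q).$$

### B. Size of the bid space

Call two curves *$\epsilon$-close* if, for every $D$, their dispatches and their prices each differ by at most $\epsilon$.

**Lemma 1.** *There are nested partitions $\mathcal P_0=\{\mathcal F\},\mathcal P_1,\dots$ of $\mathcal F$ such that curves in the same class of $\mathcal P_j$ are $2^{-j}$-close and $\log|\mathcal P_j|\le8\cdot2^j\log(G+1)$.*

*Proof.* Put $s=\lceil G2^{-j}\rceil$. Record the position of a curve after $0,s,2s,\dots,2^{j+1}s$ steps, repeating its endpoint once it has ended. There are at most $(G+1)^{4\cdot2^j}$ records. Two curves with the same record share the last recorded point satisfying $\lambda\le D(q)$. Both clear at most $s-1$ steps after it, and $(s-1)/G<2^{-j}$. Let $\mathcal P_j$ be the common refinement of these partitions for the indices $1,\dots,j$. ∎

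## III. Problem setting

The tuples $(x_t,D_t,g_t,Y_t)$, $t\le T$, are independent draws from an unknown distribution, with contexts $x_t\in[0,1]^d$. The case $d=0$ means that there is no context. In round $t$:

1. the WPP observes $x_t$;
2. it submits $f_t\in\mathcal F$ and is dispatched at $q_t=q_{f_t}(D_t)$.

After each day of $W$ rounds, it observes $\omega_t=(D_t,g_t)$ and $y_t=Y_t(q_t)$ for that day. Thus the aggregated day-ahead curves are published, as they are for the data used in [1], while $Y_t$ is seen at one point only.

Let $P$ be the law of $\omega$, let $P_x$ be its law given $x$, and put $m(q;x,\omega)=\mathbb E[Y(q)\mid x,\omega]$.

**Assumption 1 (Bounded impact).** *The function $m$ is $1$-Lipschitz in $q$.*

**Assumption 2 (Noisy forecasts).** *There is a known $L\ge1$ such that, for all $x,x'$ in the support of the contexts,*
$$P_x\le e^{L\|x-x'\|_\infty}P_{x'},\qquad |m(q;x,\omega)-m(q;x',\omega)|\le L\|x-x'\|_\infty .$$

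Assumption 2 is stronger than Lipschitz continuity of the expected revenue in $x$. By Bayes' rule, however, it holds for every market distribution if $x$ is a function of the market state plus independent noise with an $L/2$-Lipschitz log-density. The Student-$t$ noise used to emulate forecasts in [1] is of this kind.

The impact is *affine* if $m(q;x,\omega)=\alpha(x,\omega)+\eta(x,\omega)q$. The unknown coefficients may depend arbitrarily on the whole curve $D$, so this model is still nonparametric.

Let $\mu(f,x)$ be the expected revenue of $f$ given $x$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{f\in\mathcal F}\mu(f,x_t)-\mu(f_t,x_t)\Big).$$
Constants $C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $L$. The assumptions imply that $\mu(f,\cdot)$ is $C$-Lipschitz, and that $\epsilon$-close curves have expected revenues within $4\epsilon$.

## IV. Online bidding algorithm for affine impact

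### A. Algorithm description

The algorithm eliminates bad curves in epochs, as in [11], and writes each curve as a chain of successively finer corrections, as in [9]. The difficulty is to learn $\eta$, which requires varying the dispatch.

A correction of size $2^{-j}$ changes the revenue by $O(2^{-j})$. Its value can therefore be estimated with bias $O(\epsilon)$ from contexts as far away as $2^j\epsilon$. The good curves at those contexts may be quite different, but under affine impact a variation around any volume is informative about $\eta$. The algorithm coordinates these variations so that neighboring contexts share the exploration.

Put
$$\beta_0=\tfrac35,\qquad \beta_d=\tfrac{d+1}{d+2}\quad(d\ge1),\qquad \Lambda=16\log(G+1)+5\log T.$$
Choose $\epsilon=2^{-J}$, $J\ge1$, within a factor two of $T^{\beta_d-1}$. A *cell* is a dyadic cube of contexts of side $\epsilon$. For $0\le j<J$, the *$j$-pool* of a cell is the dyadic cube of side $2^j\epsilon$ containing it.

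Each cell $c$ keeps an active set $\mathcal F_c$. In every class of $\mathcal P_j$ that meets $\mathcal F_c$, choose a representative belonging to $\mathcal F_c$. Write $f_{[j]}$ for the representative of $f$. The *links* of level $j$ are the pairs
$$\mathcal A_{cj}=\{(f_{[j+1]},f_{[j]}):f\in\mathcal F_c\}.$$
The two curves of such a link are $2^{-j}$-close, and Lemma 1 gives
$$|\mathcal A_{cj}|\,e^{-2^j\Lambda}\le T^{-5}.\tag{1}$$
For a pair $a=(f,f')$, put $\Delta_a(D)=q_f(D)-q_{f'}(D)$.

---

**Algorithm 1: Elimination with pooled comparisons**

Start with $\mathcal F_c=\mathcal F$. For $N=W,2W,4W,\dots$:

1. Form the links and give each weight $1$.
2. **Observation phase.** For $N$ rounds, submit any active curve of the current cell. Store the residual demands $\tilde D_1,\dots,\tilde D_N$.
3. **Comparison phase.** Number the next rounds $t=1,\dots,N$. In round $t$:
   - Find the cell $c$ of $x_t$ and draw a level $j$ uniformly. Let $p_t$ be the normalized weights on $\mathcal A_{cj}$.
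   - With probability $\epsilon$, let $a_t$ be the pair of single-volume bids for $1$ and $0$. Otherwise draw $a_t$ from $p_t$.
   - Draw a fair sign $s_t$. Submit the first curve of $a_t$ if $s_t=1$, and the second otherwise.
   - Multiply the weight of each $a\in\mathcal A_{cj}$ by $1+4^ju_t(a)$, with $u_t$ from (2).
4. **Elimination.** In each cell, keep the curves whose estimate $\hat\mu_c$ is within $2w_c$ of the largest.

---

The scores in step 3 are
$$u_t(a)=\frac{\Delta_a(\tilde D_t)^2}{1+V_{<t}(\tilde D_t)},\qquad v_t(D)=\epsilon+(1-\epsilon)\sum_ap_t(a)\Delta_a(D)^2.\tag{2}$$
Here $V_{<t}$ is the sum of $v_{t'}$ over the earlier rounds of the phase with the same level and pool. A link scores highly if it matters for residual demands on which the pool has explored little.

To define the estimates, fix $c$ and $j$. Let $I$ be the set of level-$j$ comparison rounds of the epoch in the $j$-pool of $c$. Put $\bar n_{cj}=|I|$, and let $n_{cj}$ count those rounds that lie in $c$ itself. Let $\bar q_t(D)$ be the mean dispatch against $D$ over the draw of $(a_t,s_t)$. Put $V=\sum_{t\in I}v_t$ and $Q=\sum_{t\in I}\bar q_t/\bar n_{cj}$.

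The revenue difference of a link $a=(f,f')$ is estimated by $\sum_{t\in I}X_t$, where
$$X_t=\frac{\lambda_fq_f-\lambda_{f'}q_{f'}-\Delta_ay_t}{\bar n_{cj}}+\Delta_a\,(g_t-q_f-q_{f'}+Q)\,\frac{2s_t\Delta_{a_t}y_t}{V}.\tag{3}$$
All functions in (3) are evaluated at $D_t$. The last factor is a one-point slope estimate of the kind used in [12].

Let $\hat\mu_c(f)$ be the sum of the estimates for the $J$ links of $f$. Let $U_{cj}=\max_a\sum_tu_t(a)$, with the sum over the $n_{cj}$ rounds of level $j$ in $c$. For a sufficiently large constant $C_0$, define
$$\sigma_{cj}^2=\min\Big\{\frac{2(U_{cj}+2^{-j}\Lambda)}{n_{cj}},\ \frac{4^{-j}}{\epsilon\bar n_{cj}}\Big\},\qquad w_c=C_0\sum_{j<J}\Big(\epsilon+\frac{\Lambda}{\epsilon\bar n_{cj}}+\sqrt{2^j\Lambda}\,\sigma_{cj}\Big).\tag{4}$$
Division by zero gives $\infty$, and nothing is eliminated if $w_c=\infty$. Only feedback from completed phases is used, so the daily delay is respected.

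### B. Regret analysis

**Theorem 1 (Affine impact).** *Under Assumptions 1 and 2 with affine impact, Algorithm 1 satisfies*
$$R(T)=O\big(W+T^{\beta_d}\log^4(GT)\big).$$
*Conversely, for large $T$ and $G\ge\sqrt T$, every algorithm has regret $\Omega(T^{\beta_d})$ on some such market.*

Appendices A and B give the proof. For $d\ge1$, the lower bound already holds for a price-taker choosing between two volumes, as in [10]. The freedom to bid any curve and the unknown impact on both prices therefore cost only logarithmic factors. For $d=0$ there are no contexts to pool, and the curve itself determines the exponent $3/5$.

## V. General price impact

Balancing merit orders need not be affine. Without that structure, curves and volumes have different exponents for every $d$.

**Theorem 2 (General impact).** *Consider all markets satisfying Assumptions 1 and 2.*

*(i) Regret $O\big(\sqrt{W\log(G+1)}\,T^{\frac{d+2}{d+3}}\big)$ is achievable against the best single-volume bid for each context.*

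*(ii) Regret $O\big(\sqrt{W\log(G+1)}\,T^{\frac{d+3}{d+4}}\big)$ is achievable against the best curve for each context.*

*(iii) For every $d\ge0$ there is $c_d>0$ such that, for large $T$ and $G\ge\sqrt T$, every algorithm has*
$$R(T)\ge T^{\frac{d+2}{d+3}+c_d}$$
*on some market. This holds even with $W=1$, certain generation, and flat residual demands.*

Appendices C and D give the proof. The markets in (iii) are of the type studied in [2], where the WPP moves only the real-time price.

The usual lower-bound method places an independent bandit problem at each price. It does not give (iii), because monotonicity couples the prices: $k$ independent problems must share the volume axis, and each becomes $k$ times smaller. We use a recursive construction instead. At every scale, a fraction $\theta$ of the bad regions are made good, and the same fraction of the good regions are made bad. This reduces the profit at stake by a fraction at most $3\theta$. It reduces the rate of learning by a fraction $K\theta$, where $K$ can be made arbitrarily large by taking $\theta$ small. Over logarithmically many scales, the discrepancy becomes a power of $T$.

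## VI. Conclusion

A price-maker can learn its entire bid curve with regret that depends only logarithmically on the number of ticks and lots. For affine impact we found the optimal exponent in every context dimension. For general impact, a curve counts as strictly more than one bid parameter and at most two.

We have not determined the exact exponent for general impact, and the constant $c_d$ given by our proof is extremely small. A polynomial-time algorithm attaining Theorem 1 also remains to be found.

## Appendix A. Proof of the upper bound in Theorem 1

Fix an epoch and condition on the earlier ones. In each cell $c$ of positive probability $\pi_c$, fix a context $x_c$ in the support.

**Step 1: a variance bound.** Condition on the contexts and levels of the comparison phase. The functions $v_t$ and $V_{<t}$ then depend only on $\tilde D_1,\dots,\tilde D_{t-1}$.

For adapted variables $Z_t\in[0,1]$, the process $\exp\sum_t(\frac12\mathbb E_{t-1}Z_t-Z_t)$ is a supermartingale. Apply this to $Z_t=4^ju_t(a)$ over the level-$j$ rounds of $c$. Except with probability $e^{-2^j\Lambda}$,
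$$\sum_t\int\frac{\Delta_a^2}{1+V_{<t}}\,dP\le2U_{cj}+2\cdot2^{-j}\Lambda .$$
Since $V\ge V_{<t}$ and $V\ge\epsilon\bar n_{cj}$, this gives
$$\int\frac{\Delta_a^2}{1+V}\,dP\le\sigma_{cj}^2.\tag{5}$$

**Step 2: bias.** Condition also on the observation phase. All $p_t$ are now fixed, and the variables $X_t$ are independent. Write $\bar n=\bar n_{cj}$. Affine impact gives
$$\mathbb E[y_t\mid\omega_t]=\alpha+\eta\bar q_t,\qquad \mathbb E[2s_t\Delta_{a_t}y_t\mid\omega_t]=\eta v_t.$$
Hence $\mathbb E[X_t\mid\omega_t]=h_t(x_t,\omega_t)$, where, with $\alpha$ and $\eta$ evaluated at $(x,\omega)$,
$$h_t(x,\omega)=\frac{\lambda_fq_f-\lambda_{f'}q_{f'}-\Delta_a(\alpha+\eta\bar q_t)}{\bar n}+\Delta_a(g-q_f-q_{f'}+Q)\,\eta\,\frac{v_t}{V}.$$
At a common context $x$, the terms containing $Q$ cancel:
$$\sum_{t\in I}h_t(x,\omega)=\lambda_fq_f-\lambda_{f'}q_{f'}-\alpha\Delta_a+\eta\Delta_a(g-q_f-q_{f'}).$$
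The integral of this expression against $P_x$ is $\mu(f,x)-\mu(f',x)$.

Both $|h_t|$ and its Lipschitz constant in $x$ are at most $C2^{-j}(1/\bar n+v_t/V)$. Moreover $\|x_t-x_c\|_\infty\le2^j\epsilon$, so Assumption 2 gives $|dP_{x_t}/dP_{x_c}-1|\le C2^j\epsilon$. Replacing every $x_t$ by $x_c$ therefore changes $\sum_t\mathbb EX_t$ by at most
$$C\epsilon\int\sum_{t\in I}\Big(\frac1{\bar n}+\frac{v_t}V\Big)dP_{x_c}=2C\epsilon .$$

**Step 3: concentration.** We have $|X_t|\le C2^{-j}/(\epsilon\bar n)$. Using $P_{x_t}\le e^LP$, then $1/V\le1/(1+V)+1/V^2$ and (5), we obtain
$$\sum_{t\in I}\mathbb EX_t^2\le C\Big(\frac{4^{-j}}{\bar n}+\int\frac{\Delta_a^2}{V}\,dP\Big)\le C\Big(\frac{4^{-j}}{\bar n}+\sigma_{cj}^2+\frac{4^{-j}}{(\epsilon\bar n)^2}\Big).$$
Apply Bernstein's inequality with failure probability $2e^{-2^j\Lambda}$, and note that $\sqrt{\Lambda/\bar n}\le\epsilon+\Lambda/(\epsilon\bar n)$. Together with Step 2, this bounds the error of the link by a constant times the $j$th summand of $w_c$.

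By (1), these bounds hold for all links, cells and epochs with probability $1-O(1/T)$. The links of $f$ telescope, and $f_{[J]}$ is $\epsilon$-close to $f$. Hence
$$\big|\hat\mu_c(f)-\mu(f,x_c)+\mu(f_{[0]},x_c)\big|\le w_c\qquad(f\in\mathcal F_c).$$
The curve $f_{[0]}$ is the same for all $f\in\mathcal F_c$. So an optimal curve for $x_c$ is never eliminated, and every survivor is $4w_c$-optimal at $x_c$. The next epoch has expected regret at most
$$CN\Big(\epsilon+\mathbb E\sum_c\pi_c\min\{1,w_c\}\Big).\tag{6}$$

**Step 4: the scores are small on average.** For $z\in[0,1]$ we have $2^z\le1+z\le e^z$. Comparing the weight of one link with the total weight gives
$$U_{cj}\le2\sum_t\sum_ap_t(a)u_t(a)+2\cdot2^{-j}\Lambda .$$
The inner sum has conditional mean at most $2\int v_t/(1+V_{<t})\,dP$. Since $v_t\le1$, for each $D$ the level-$j$ rounds of one pool satisfy
$$\sum_t\frac{v_t(D)}{1+V_{<t}(D)}\le2\log(1+N)\le2\Lambda .$$
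This is the scalar form of the potential bound in [13]. There are $(2^j\epsilon)^{-d}$ pools and $\epsilon^{-d}$ cells, so
$$\mathbb E\sum_cU_{cj}\le C\Lambda\epsilon^{-d}\big(2^{-jd}+2^{-j}\big).\tag{7}$$

**Step 5: summation.** A binomial variable $n$ with parameters $(N,p)$ satisfies $\mathbb E(n+1)^{-1}\le1/(Np)$. Also, $\min\{1,A/n\}\le2A/(n+1)$ for $A\ge1$. Summing over pools gives
$$\mathbb E\sum_c\pi_c\min\Big\{1,\frac\Lambda{\epsilon\bar n_{cj}}\Big\}\le\frac{2\Lambda J\epsilon^{-d-1}}N .$$
Let $E_j=\mathbb E\sum_c\pi_c\min\{1,\sqrt{2^j\Lambda}\,\sigma_{cj}\}$. By the first term in $\sigma_{cj}^2$, Cauchy–Schwarz and (7),
$$E_j^2\le C\,2^j\Lambda\ \mathbb E\sum_c(U_{cj}+2^{-j}\Lambda)\cdot\sum_c\pi_c^2\,\mathbb E\frac1{n_{cj}+1}\le C\Lambda^2\big(2^{j(1-d)}+1\big)\frac{J\epsilon^{-d}}N .$$

For $d\ge1$ the factor in parentheses is at most $2$. Summing (6) over the epochs, and adding $O(W)$ for the first one, gives
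$$R(T)\le CW+C\Lambda^4\big(\epsilon T+\epsilon^{-d-1}+\sqrt{T\epsilon^{-d}}\big).$$
Each of the three terms in parentheses is $O(T^{\beta_d})$.

For $d=0$ we have $E_j^2\le C\Lambda^2J2^j/N$. The second term in $\sigma_{cj}^2$ also gives $E_j^2\le C\Lambda J2^{-j}/(\epsilon N)$. Taking the geometric mean yields $E_j^2\le C\Lambda^2J\epsilon^{-1/2}/N$. Therefore
$$R(T)\le CW+C\Lambda^4\big(\epsilon T+\epsilon^{-1}+\epsilon^{-1/4}\sqrt T\big)=O(W+\Lambda^4T^{3/5}).\qquad∎$$

## Appendix B. Proof of the lower bound in Theorem 1

All our lower bounds grant immediate feedback. They use $g=1$, flat residual demands at ticks $\lambda\in[3/8,1/2]$, and $Y(q)=\mathbf 1\{U\le m(q)\}$ with $U$ uniform on $[0,1]$. The mean revenue at dispatch $q$ is then
$$\lambda+(1-q)\big(m(q)-\lambda\big).\tag{8}$$
The comparator may use real volumes, since rounding them down costs $O(T/G)=O(\sqrt T)$ in total.

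In this appendix, $m$ depends on $K$ independent fair signs $\sigma_k$, and each round concerns a fresh uniform index $k_t$. Let $\hat\sigma_{k,t}$ be the posterior mean of $\sigma_k$ before round $t$. Let $m_0$ be $m$ with the signs set to zero. All means will lie in $[1/4,3/4]$. Pinsker's inequality, independence of the signs, and the chain rule for mutual information give
$$\sum_k\mathbb E\hat\sigma_{k,t}^2\le2I(\sigma;\text{history})\le C\sum_{t'\le T}\mathbb E\big(m(q_{t'})-m_0(q_{t'})\big)^2.\tag{9}$$

**Case $d\ge1$** (following [10]). Take $K=\lfloor1/(2\delta)\rfloor^d$ equally likely contexts at mutual distance at least $2\delta$. Use one price $\lambda$, and set $m=\lambda+\sigma_k\delta$ at context $k$. The expected regret in round $t$ is at least $\frac\delta2(1-\mathbb E|\hat\sigma_{k_t,t}|)$. By (9), $\mathbb E\hat\sigma_{k_t,t}^2\le C\delta^2T/K$. Taking $\delta$ to be a small multiple of $T^{-1/(d+2)}$ proves the claim.

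**Case $d=0$.** We place one uninformative volume, in the sense of [14], at each of $K=\lceil T^{1/5}\rceil$ equally likely prices $\lambda_1<\dots<\lambda_K$. Let $\delta=c/K$ for a small constant $c\le1/16$. At price $\lambda_k$, put
$$q_k^0=\tfrac14+\tfrac k{2K},\qquad b_k=1-q_k^0,\qquad e=q-q_k^0,\qquad m=\lambda_k+\tfrac18(b_k+e)+\sigma_k\delta e .$$
This function is affine, with slope in $[1/16,3/16]$. Up to a term independent of $q$, the revenue (8) equals $-e^2/8+\sigma_k\delta e(b_k-e)$. It lies between $\sigma_k\delta b_ke-3e^2/16$ and $\sigma_k\delta b_ke-e^2/16$.

The choice $e=\sigma_k\delta/2$ gives a nondecreasing curve. Since $b_k\ge1/4$, it earns at least $5\delta^2/64$. For the learner, put $S=\sum_t\mathbb Ee_t^2$ and use $\delta|e\hat\sigma|\le e^2/32+8\delta^2\hat\sigma^2$. With (9), the regret averaged over the signs is at least
$$\frac{5\delta^2T}{64}+\frac S{32}-8\delta^2T\cdot\frac{C\delta^2S}{K}-O(\sqrt T).$$
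As $\delta^4T/K\le c^4$, the two middle terms have a nonnegative sum for small $c$. What remains is $\Omega(T^{3/5})$. ∎

## Appendix C. Proof of Theorem 2(i) and (ii)

We use Exp4 [15]. Fix $\epsilon=2^{-J}$. Run one copy for each context cell of side $\epsilon$ and each of the $W$ positions in the day, which removes the delay [16]. The set $\mathcal E$ of experts consists of the single-volume bids in (i), and of one curve from each class of $\mathcal P_J$ in (ii).

Divide the volumes into $1/\epsilon$ bins of length $\epsilon$. Draw $f_t$ from the exponential weights $p_t$. Once $D_t$ is published, compute the set $B_t$ of experts whose dispatch falls in the same bin as $q_t$. Use the nonnegative losses
$$\hat\ell_t(f)=1-\lambda_f(D_t)q_f(D_t)+\frac{\mathbf 1\{f\in B_t\}}{p_t(B_t)}\big(1-y_t(g_t-q_t)\big).$$
Given the past and $x_t$, the mean of $\hat\ell_t(f)$ is within $2\epsilon$ of $2-\mu(f,x_t)$. The mean of $\sum_fp_t(f)\hat\ell_t(f)^2$ is at most $2+8/\epsilon$.

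With learning rate $\zeta$, exponential weights on nonnegative losses has regret at most $\zeta^{-1}\log|\mathcal E|+\frac\zeta2\sum_{t,f}p_t(f)\hat\ell_t(f)^2$. In each cell, one expert is $O(\epsilon)$-optimal for all contexts. Summing over the copies and optimizing $\zeta$ gives regret
$$O\Big(\epsilon T+\sqrt{WT\epsilon^{-d-1}\log|\mathcal E|}\Big).$$
In (i), $|\mathcal E|=G+1$, and we take $\epsilon\asymp T^{-1/(d+3)}$. In (ii), $\log|\mathcal E|\le8\epsilon^{-1}\log(G+1)$, and we take $\epsilon\asymp T^{-1/(d+4)}$. ∎

## Appendix D. Proof of Theorem 2(iii)

We first prove a lower bound for a search problem on arrays of bits, and then realize that problem as a market.

### 1) Decoys slow down learning

Fix $0<a\le1/32$. A *query* to an entry of an array of bits returns a fresh Bernoulli variable with mean $\frac12+8a\cdot\text{bit}$. Let $\Pi_0,\Pi_1$ be two laws on arrays. For a record of queries and answers, let $r$ be its likelihood under $\Pi_1$ divided by its likelihood under $\Pi_0$.

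We say that $(\Pi_0,\Pi_1)$ has *rate $\rho$ at order $s$* if every adaptive randomized strategy that stops after a bounded number $\tau$ of queries satisfies
$$\mathbb E_0\big[(re^{\rho\tau})^{-s}\big]\le1.$$

This property passes to independent products, even when the queries are interleaved. To see this, for factor $i$ let $Z_i$ be the supremum of the conditional mean of $(r_ie^{\rho\tau_i})^{-s}$ over all bounded continuations of its current record. Then $Z_i$ starts at a value at most $1$ and dominates $(r_ie^{\rho\tau_i})^{-s}$. No query increases it in conditional mean. The factors remain independent given the record, so $\prod_iZ_i$ is a supermartingale, which proves the claim.

**Lemma 2 (Decoy inequality).** *For each $K\ge2$, the following holds for all sufficiently small $\theta>0$. If $(\Pi_0,\Pi_1)$ has rate $\rho$ at order $1$, then the pair*
$$\big((1-\theta)\Pi_0+\theta\Pi_1,\ \ \theta\Pi_0+(1-\theta)\Pi_1\big)$$
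*has rate $(1-K\theta)\rho$ at every order $0<s\le\theta^2$.*

*Proof.* Under the first mixture, the record has density $\chi=1-\theta+\theta r$ with respect to its law under $\Pi_0$. The new likelihood ratio is $r'=(\theta+(1-\theta)r)/\chi$. It lies between $1$ and $r$, and it is at least $\theta$. Put
$$\xi=-\log r,\qquad v=\xi-\rho\tau\le\xi,\qquad z=-\log r'-(1-K\theta)\rho\tau .$$
Let $b=20(K+5)^2$ and $A=1-(b+2)\theta$. We prove the pointwise inequality
$$\chi\,\frac{e^{sz}-1}s\ \le\ \Phi:=A(e^v-1)-b\theta(r-1).\tag{10}$$
Since $\mathbb E_0e^v\le1$ and $\mathbb E_0r=1$, it gives $\mathbb E_0[\chi e^{sz}]\le1$, which is the lemma. In this proof, implicit constants depend only on $K$, and $\theta$ is small in terms of $K$.

We always have $\Phi\ge-1-b\theta r\ge-(b+2)\chi$. If $z\le-(b+3)$, then $(e^{sz}-1)/s\le-(b+2)$, and (10) holds.

Assume now that $z>-(b+3)$. Then $r'\le e^{b+3}$, which forces $r\le2e^{b+3}=O(1)$ and $\chi\le2$. Also $|z|\le\log(1/\theta)$. Write $H(z)=\min\{z^2,|z|\}$. From $(e^{sz}-1)/s\le z+sz^2$ we get
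$$\chi\,\frac{e^{sz}-1}s\le z+E,\qquad E:=\theta|r-1||z|+\theta H(z).$$
It remains to show that $\Phi-z\ge E$.

Put $\psi=\log(1-\theta+\theta e^\xi)$. This is a convex function of $\xi$ that vanishes at $0$ and satisfies $\psi\ge\theta\xi$. Since $-\log r'=\xi+\log\chi-\psi$,
$$\Phi-z=A(e^v-1-v)-(b+2-K)\theta v-K\theta\xi-b\theta(r-1)-\log\chi+\psi .\tag{11}$$
We use $e^v-1-v\ge H(v)/3$ and $|z|\le|\xi|+\xi-v$. Because $v\le\xi$, the following two cases are exhaustive.

*Case $|\xi|\le2|v|$.* Insert $v\le\xi$, $\psi\ge\theta\xi$ and $\log\chi\le\theta(r-1)$ into (11). This gives
$$\Phi-z\ge\tfrac A3H(v)-(b+1)\theta\,(e^{-\xi}-1+\xi).$$
As $r=O(1)$, we have $e^{-\xi}-1+\xi=O(H(v))$ and $|r-1|=O(\min\{|v|,1\})$. Since $|z|\le5|v|$, it follows that $E=O(\theta H(v))$. So $\Phi-z\ge E$ for small $\theta$.

*Case $\xi>2|v|$.* Now $r<1$, $\log\chi<0$, and $E\le2\theta|z|\le5\theta\xi$. By (11),
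$$\Phi-z-E\ge\Big[\tfrac A3H(v)-b\theta|v|\Big]+b\theta(1-e^{-\xi})+\big[\psi-(K+5)\theta\xi\big].$$
Put $\bar\xi=\min\{\xi,1\}$. We bound the three terms in turn.

- The first bracket is nonnegative if $|v|\ge1/2$. Otherwise it is at least $-b\theta\bar\xi/2$.
- The middle term is at least $0.6\,b\theta\bar\xi$.
- Let $\xi_0=2(K+5)$. Since $e^{\xi_0}-1>(K+5)\xi_0$, the last bracket is nonnegative at $\xi_0$ for small $\theta$. By convexity it is nonnegative for all $\xi\ge\xi_0$. For $\xi\le\xi_0$ it is at least $-2(K+5)^2\theta\bar\xi=-0.1\,b\theta\bar\xi$.

The sum is nonnegative. ∎

### 2) A recursive search problem

Put $K=3d+10$. Fix $\theta\le1/(2K)$ as in Lemma 2, and set
$$M=\lceil768\,\theta^{-4}\rceil,\qquad\kappa=1-K\theta,\qquad\gamma=1-3\theta .$$
Bernoulli's inequality gives
$$\kappa<\gamma^{d+3}.\tag{12}$$

An array of depth $0$ is one bit. An array of depth $\ell+1$ is an $M\times M$ arrangement of arrays of depth $\ell$. A *selection* chooses one of the $M$ block rows, and then recursively a selection in each of the $M$ subarrays of that block row. It thus picks one bit in each column, and its *value* is the average of these bits. The value of an array is the largest value of a selection.

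As in lower bounds for game trees [17], we define two laws recursively. At depth $0$, the array of type $b\in\{0,1\}$ is the bit $b$. At greater depth, type $0$ has only *plain* block rows. Type $1$ has one uniformly chosen *planted* block row, and the others are plain. Given this choice, the subarrays are independent. Each has type $1$ with probability $\theta$ in a plain block row, and with probability $1-\theta$ in a planted one.

Put $\rho_\ell=512a^2(\kappa/M)^\ell$.

**Lemma 3.** *Draw an array of depth $h\ge1$ and type $1$. Suppose that a strategy makes a bounded number of queries, whose mean is at most $1/(8\rho_{h-1})$ for every array, and then outputs a selection. The expected value of this selection is below the expected value of the array by at least $\gamma^h/4$.*

*Proof. Information.* We show by induction that the two types at depth $\ell$ have rate $\rho_\ell$ at order $1$. At depth $0$, each query multiplies $1/r$ in conditional mean by $(1-256a^2)^{-1}\le e^{\rho_0}$.

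At depth $\ell+1$, let $r_i$ be the likelihood ratio of planted against plain for block row $i$. The inequality of arithmetic and geometric means gives
$$r=\frac1M\sum_ir_i\ge\prod_ir_i^{1/M},\qquad\text{so}\qquad\big(re^{\rho_{\ell+1}\tau}\big)^{-1}\le\Big(e^{\kappa\rho_\ell\tau}\prod_ir_i\Big)^{-1/M}.$$
Under type $0$, the right side has mean at most $1$. This follows from Lemma 2 at order $1/M$ and the product property for the $M^2$ subarrays.

Now consider one block row at depth $h$. Lemma 2, the product property and Jensen's inequality give
$$\mathbb E_0[-\log r_i]\le\kappa\rho_{h-1}\mathbb E_0\tau\le\tfrac18 .$$
By Pinsker's inequality, planting block row $i$ changes the law of the record by at most $1/4$ in total variation. The strategy therefore selects the planted block row with probability at most $1/M+1/4\le1/2$.

*Values.* Let $\delta_\ell$ be the mean value of type $1$ minus that of type $0$ at depth $\ell$, so $\delta_0=1$. We show by induction that each type's value is within $\delta_\ell$ of its mean in the $L^4$ norm, and that $\delta_{\ell+1}\ge\gamma\delta_\ell$.

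The value of a block row is the average of $M$ independent subarray values. Each of these is within $2\delta_\ell$ of its mean in $L^4$. Given the planted block row, if any, let $Z$ be the largest deviation of a block row's value from its mean. Then
$$\mathbb EZ^4\le M\cdot3M^{-2}(2\delta_\ell)^4,\qquad\text{so}\qquad\|Z\|_4\le\theta\delta_\ell/2 .$$
The value of the array is within $Z$ of the largest mean of a block row. The planted and plain means differ by $(1-2\theta)\delta_\ell$. Hence $\delta_{\ell+1}\ge(1-3\theta)\delta_\ell$, and the new centered $L^4$ norms are at most $\theta\delta_\ell\le\delta_{\ell+1}$.

At depth $h$, selecting a plain block row loses at least $(1-2\theta)\delta_{h-1}-2Z$, and the loss is never negative. The expected loss is thus at least $(\frac12-2\theta)\delta_{h-1}\ge\gamma^h/4$. ∎

### 3) From selections to bid curves

Let $n=M^h$. Write $B(k,i)$ for the bit in column $k$ and row $i$, where $0\le k,i<n$. Call a set of columns with a common value of $\lfloor k/M^{\ell+1}\rfloor$ an *$\ell$-block*. A map $k\mapsto i(k)$ is a selection exactly when $\lfloor i(k)/M^\ell\rfloor$ is constant on every $\ell$-block, for all $0\le\ell<h$.

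Columns will correspond to prices and rows to volumes. We add known penalties that vanish on selections and make every departure from them unprofitable. Set
$$u=\frac1{4h^2n},\qquad a=\frac u{208hM},\qquad p(i)=u\sum_{\ell<h}M^\ell\lfloor i/M^\ell\rfloor\in[0,\tfrac14].$$
Let $\phi_\ell$ and $B_k$ be the piecewise linear functions with
$$\phi_\ell(p(i))=\lfloor i/M^\ell\rfloor,\qquad B_k(p(i))=B(k,i),$$
extended as constants outside $[p(0),p(n-1)]$. Their Lipschitz constants are at most $1/(uM^\ell)$ and $1/u$. Rows with the same value of $\lfloor i/M^\ell\rfloor$ have positions within $uhM^\ell$ of each other.

Use price indices $s=0,\dots,2h(n-1)$, with column $k$ at index $2hk$. Let $M^{\nu(k)}$ be the largest power of $M$ dividing $k$. Define offsets by $o_0=0$ and
$$o_s-o_{s-1}=uM^{\nu(k)}/2\qquad\text{for }2h(k-1)<s\le2hk.$$
All offsets are at most $uh\sum_kM^{\nu(k)}\le uh^2n=1/4$. Given volumes $(q_s)$, put $z_s=q_s-o_s$.

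An *$\ell$-window* is the interval of indices from the first to the last column of an $\ell$-block. Within it, the offsets grow by at most $uM^\ell/2$ per step. Write $\langle\cdot\rangle$ for the distance to the nearest integer. For an $\ell$-window $I$, define
$$\mathrm{Pen}_I=\phi_\ell(z_{\max I})-\phi_\ell(z_{\min I})+5\sum_{s\in I}\langle\phi_\ell(z_s)\rangle .$$
Define functions $w_s$ by assigning each term on the right of
$$\sum_sw_s(q_s)=a\sum_kB_k(z_{2hk})-2a\sum_{\ell<h}M^{\ell+1}\sum_{\ell\text{-windows }I}\mathrm{Pen}_I\tag{13}$$
to the index on which it depends. Each index lies in at most one window of each level. So both $|w_s|$ and the Lipschitz constant of $w_s$ are at most $13ahM/u=1/16$.

**Lemma 4.**

*(a) Every selection gives a nondecreasing sequence $(q_s)$ in $[0,1/2]$ for which (13) equals $an$ times the value of the selection.*

*(b) Every nondecreasing sequence determines, without reference to the bits, a selection for which (13) is at most $an$ times its value.*

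*Proof.* (a) Put $z_{2hk}=p(i(k))$ and interpolate linearly between columns. Columns $k-1$ and $k$ lie in the same $\nu(k)$-block. So $z$ changes between them by at most $uhM^{\nu(k)}$, which is the increase in the offset. Thus $q_s=z_s+o_s$ is nondecreasing. On each $\ell$-window, $\phi_\ell(z_s)$ is a constant integer, so all penalties vanish.

(b) Within an $\ell$-window, $z_s$ falls by at most $uM^\ell/2$ per step, so $\phi_\ell(z_s)$ falls by at most $1/2$. Such a fall is at most the sum of the values of $\langle\phi_\ell\rangle$ at its two ends. Total variation equals the net increase plus twice the total fall. Hence
$$\mathrm{Pen}_I\ge\big(\text{total variation of }\phi_\ell(z_s)\text{ on }I\big)+\sum_{s\in I}\langle\phi_\ell(z_s)\rangle\ge0 .\tag{14}$$

Let $\tilde\imath(k)$ be the integer nearest to $\phi_0(z_{2hk})$, with ties rounded down. The integer nearest to $\phi_\ell(z_{2hk})$ is then $\lfloor\tilde\imath(k)/M^\ell\rfloor$. Define the $\ell$th base-$M$ digit of $i(k)$ to be that of $\tilde\imath$ at the first column of the $\ell$-block of $k$. This makes $i(\cdot)$ a selection.

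Suppose that all $h$ windows containing column $k$ have penalty below $1/2$. Then (14) gives $i(k)=\tilde\imath(k)$, and so $B_k(z_{2hk})\le B(k,i(k))+\langle\phi_0(z_{2hk})\rangle$. Otherwise, use $B_k\le1$. In both cases
$$B_k(z_{2hk})\le B(k,i(k))+2\sum_{I\ni2hk}\mathrm{Pen}_I .$$
Sum over $k$, noting that an $\ell$-window contains $M^{\ell+1}$ columns. ∎

### 4) The market

Use the conventions of Appendix B. Draw $s$ uniformly, and let the residual demand be flat at $\lambda_s$, where the $\lambda_s$ are increasing ticks in $[3/8,1/2]$. Perturbing an equal-revenue curve as in [18], set
$$m_s(q)=\lambda_s+\frac{1/8+w_s(q')}{1-q'},\qquad q'=\min\{q,\tfrac12\}.$$
The bounds on $w_s$ show that $m_s$ is nondecreasing and $1$-Lipschitz, with values in $[7/16,7/8]$. By (8), the mean revenue is $\lambda_s+1/8+w_s(q)$ for $q\le1/2$. Larger volumes earn less than $q=1/2$.

One observation can be simulated with at most one query. Only the indices $s=2hk$ involve the bits. At such an index, choose a row according to the interpolation weights of $B_k(q'-o_s)$, query that entry, and call the answer $\Xi$. Output a Bernoulli variable with mean
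$$m_s^0(q)+\frac{\Xi-1/2}{8(1-q')}\in[0,1],$$
where $m_s^0$ is $m_s$ for the zero array. Its overall mean is $m_s(q)$.

Let the context be uniform on $\lfloor1/(2a)\rfloor^d$ points at mutual distance at least $2a$, independently of $s$. Give each point an independent array of depth $h$ and type $1$. Changing the array changes $m_s$ by at most $2a$, so Assumption 2 holds.

Since $a=M^{-h+o(h)}$, we have
$$T_h:=\frac{\lfloor1/(2a)\rfloor^d}{8\rho_{h-1}}=\big(M^{d+3}/\kappa\big)^{h+o(h)}.$$
Choose the smallest $h$ with $T_h\ge T$. The market uses at most $2hn\le T^{1/3+o(1)}$ prices, so enough ticks exist.

Fix a round and a context. The curve that the learner would submit there can be produced by a strategy that queries this context's array and simulates the other arrays itself. The mean number of queries is at most $T/\lfloor1/(2a)\rfloor^d\le1/(8\rho_{h-1})$. Truncate the curve's volumes at $1/2$, and convert them to a selection by Lemma 4(b). Lemmas 3 and 4(a) then bound the regret, averaged over the arrays, from below by
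$$T\cdot\frac{an}{2hn}\cdot\frac{\gamma^h}4-O(\sqrt T)=T^{1-\beta'-o(1)},\qquad\beta'=\frac{\log(M/\gamma)}{\log(M^{d+3}/\kappa)} .$$
Some fixed choice of the arrays attains this average. By (12), $\beta'<1/(d+3)$. Theorem 2(iii) follows with any positive $c_d<1/(d+3)-\beta'$. ∎
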